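# Chattering at obtuse edges of second-order state constraints, and shooting through it

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how an extremal reaches an arc on which several second-order state constraints are active. We assume the strong Legendre condition, linear independence of the constraints, and strict complementarity on that arc. If the constraints meet at obtuse angles, in the metric defined by the Hamiltonian, then either they all become active at the same instant, or the active set changes infinitely often. Optimal trajectories whose first contact is of the simultaneous kind start from a null set of initial states. For two constraints we determine the chattering: boundary arcs of the two constraints alternate, and converge after rescaling to a unique self-similar profile. We then construct a smooth, finite dimensional shooting function for such extremals. Its zero is regular under a second-order condition, provided the other junctions are nondegenerate. In that case the chattering persists under perturbations, and its accumulation time depends smoothly on the data.

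*Keywords:* Optimal control, state constraints, junction conditions, chattering, shooting algorithm, sensitivity analysis.

## 1. INTRODUCTION, TWO EXAMPLES

A shooting method for a state constrained problem starts from a finite list of arcs. Since Robbins [1980] it is known that there may be no such list for a constraint of order three. A single constraint of order two, such as a bound on the position of a mechanical system, behaves much better. Bonnans [2013] presents its shooting theory and stresses how little is understood about changes of the active set. The extension to several constraints, due to Bonnans and Hermant [2009], assumes that there are finitely many junction times.

We show that this assumption fails in a stable way for two constraints of order two, and that shooting can nevertheless be carried out. The simplest example is

$$\operatorname{Min}\int_0^\infty\Big(\tfrac12\,x''\cdot G^{-1}x''+\lambda\cdot x\Big)dt;\qquad x(t)\in\mathbb R^2_+,\qquad G=\begin{pmatrix}1&c\\ c&1\end{pmatrix},\tag{1}$$

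where $|c|<1$, $\lambda_1,\lambda_2>0$, and $x(0),x'(0)$ are given. It describes a minimum energy motion into the corner of a wedge, or a heavy elastic beam lying in a groove. The $x_i$ are the distances to the walls, and $c>0$ means that the wedge is obtuse. For $c\le0$ the solution has finitely many arcs. For every $c>0$, and all initial data with $x(0)>0$ outside a hypersurface, it passes from one wall to the other infinitely often in finite time (Theorems 8 and 9).

As a second example, take a system $A\ddot q=u$ with a constant inertia matrix, the cost $\frac12|u|^2$ plus a potential, and lower and upper bounds on $q_1$ and $q_2$. The off-diagonal entry of the matrix $G$ defined below is $\pm(A^{-2})_{12}$, according to the corner of the box. Unless this entry vanishes, two of the four corners are obtuse.

Our general results concern smooth nonlinear problems, under the strong Legendre condition, linear independence and strict complementarity.

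* Section 2 shows, for any number of constraints, that an obtuse junction is simultaneous or chattering, and that a simultaneous first contact of an optimal trajectory is exceptional.
* Sections 3 and 4 show that, for two constraints, every chattering obtuse junction follows one pattern. Its asymptotic ratio depends only on the angle and on the ratio of the normalized multipliers.
* Section 5 gives a well-posed shooting method for two constraints, under a second-order condition and nondegeneracy of the other junctions. A chattering junction requires two scalar unknowns, as does an ordinary one.

The mechanism is the following. When a second-order constraint becomes active, its multiplier has an atom. At an obtuse edge this atom pushes the trajectory off the other wall, to which it must return with a new atom.

## 2. HOW IS AN EDGE REACHED?

### 2.1 Framework

Let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$, $\phi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^r$, $r\ge2$, be smooth, that is, $C^\infty$. For $u\in L^\infty(0,T,\mathbb R^m)$ we consider

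$$\operatorname{Min}\ \phi(y_T);\qquad \dot y_t=f(u_t,y_t),\quad y_0=y^0,\quad g(y_t)\le0.\tag{P}$$

Integral costs and parameters are included as additional states. The constraints are of second order:

$$g'(y)f_u(u,y)=0\quad\text{for all }(u,y).\tag{2}$$

We write $g^{(1)}(y):=g'(y)f(u,y)$ and $g^{(2)}(u,y):=g^{(1)}_y(y)f(u,y)$. The Hamiltonian is $H:=pf(u,y)$, where $p$ is a row vector.

An *extremal* consists of a trajectory with $u$ continuous and $g(y)\le 0$, a costate $p$ of bounded variation, and measures $\mu_i\ge0$ supported in $\{t;\ g_i(y_t)=0\}$, such that

$$-dp=pf_y\,dt+\sum_i g_i'(y)\,d\mu_i,\qquad pf_u=0.\tag{3}$$

It is an extremal *of (P)* if also $y_0=y^0$ and $p_T=\phi'(y_T)$. It is *nondegenerate* if, at all times, $H_{uu}$ is positive definite and $g^{(2)}_u$ is onto.

An *arc* is a maximal open interval on which the active set is constant. It is a *free* arc if no constraint is active, and an *edge* arc if all are. When $r=2$, an arc on which only constraint $i$ is active is a *face* arc of constraint $i$.

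### 2.2 A fourth-order equation

Let $\mathcal M$ be the set of $\xi=(u,y,p)$ such that $pf_u=0$, $H_{uu}$ is positive definite and $g^{(2)}_u$ is onto. It is a manifold with local coordinates $(y,p)$. Let $F_0$ be the vector field on $\mathcal M$ given by $\dot y=f$, $\dot p=-pf_y$. By (2), the translations $p\mapsto p-\nu g_i'(y)$, with $(u,y)$ fixed, preserve $\mathcal M$ and $H_{uu}$. Denote their generator by $F_i$, and set

$$\psi^0:=-g,\quad \psi^{k+1}:=F_0\psi^k,\quad G:=g^{(2)}_uH_{uu}^{-1}(g^{(2)}_u)^\top,\quad \kappa:=-\psi^4,\quad \lambda:=G^{-1}\kappa.\tag{4}$$

Thus $G$ is the Gram matrix of the constraints in the metric $H_{uu}^{-1}$. We write $M:=G^{-1}$.

**Lemma 1.** (i) We have $F_i\psi^k=0$ for $k\le2$, and $F_i\psi^3$ is the $i$th column of $G$.

(ii) The $4r$ components of $\psi^0,\dots,\psi^3$ have independent differentials.

(iii) Along a nondegenerate extremal, $x(t):=-g(y_t)$ satisfies $x^{(k)}=\psi^k(\xi)$ for $k\le3$ and, in the sense of measures,

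$$x^{(4)}=G(\mu-\lambda)=G\mu-\kappa,\qquad x\ge0,\quad\mu\ge0,\quad x_i\mu_i=0.\tag{5}$$

Here $G$ is Lipschitz in $t$, and $\lambda$ has bounded variation and is continuous outside the atoms of $\mu$.

**Proof** The functions $\psi^0=-g$, $\psi^1=-g^{(1)}$ and $\psi^2=-g^{(2)}$ depend only on $(u,y)$, and $\psi^3=-g^{(2)}_yf-g^{(2)}_u\dot u$. Differentiating $pf_u=0$ along $F_0$, and (2) in the direction $f$, gives

$$H_{uu}\dot u=-\big(p(f_{uy}f-f_yf_u)\big)^\top,\qquad g'(f_{uy}f-f_yf_u)=-g^{(2)}_u.$$

Replacing $p$ by $p-\nu g_i'$ therefore changes $\dot u$ by $-\nu H_{uu}^{-1}(g^{(2)}_{i,u})^\top$. This proves (i).

By induction, $(\operatorname{ad}_{F_0}^kF_i)\psi^l$ vanishes for $k+l<3$, and is $(-1)^k$ times the $i$th column of $G$ for $k+l=3$. This triangular structure gives (ii).

The alternative costate $p^1_t:=p_t-\sum_i\mu_i((t,T])g_i'(y_t)$ is Lipschitz and satisfies $p^1f_u=0$ and $p^1f_{uu}=H_{uu}$. Hence $u$ and $G$ are Lipschitz. Equation (3) reads $d\xi=F_0dt+\sum F_id\mu_i$, and (iii) follows from (i) and the chain rule. □

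For $I\subset\{1,\dots,r\}$, let $\Sigma_I:=\{\psi_i^k=0;\ i\in I,\ k\le3\}$. This is a manifold of dimension $2n-4|I|$. On an arc with active set $I$, the measure $\mu_I$ has density $G_{II}^{-1}\kappa_I$, and $\xi$ follows a smooth vector field on $\Sigma_I$. We write $\Sigma$ when $I$ contains all indices; the density is then $\lambda$.

**Lemma 2.** Let $x$ solve (5) on an open interval $J$. If $x_i^{(4)}\le0$ on $J\cap\{x_i>0\}$, then the zeros of $x_i$ in $J$ form an interval, possibly empty or a point.

**Proof** Otherwise $x_i>0$ on some $(a,b)$, with $x_i=x_i'=0$ at both ends. Then $\int_a^b(x_i'')^2=\int_{(a,b)}x_i\,x_i^{(4)}\le0$, which is impossible. □

### 2.3 The role of the angle

An *edge junction* is an end point $\tau\in(0,T)$ of an edge arc. Reversing time, and changing the signs of $F_0$ and the $F_i$, preserves the conclusions of Lemma 1. In local statements we may therefore consider an exit time, and take it as the origin. Then $x=0$ on the left of $0$, and $x$ vanishes identically on no interval $(0,\delta)$. The junction is called:

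* *strict* if all components of $\lambda(0-)$ are positive;
* *obtuse* if all entries of $G(0)$ are positive;
* *simultaneous* if it is followed by a free arc;
* *chattering* if the active set is constant on no interval $(0,\delta)$.

**Theorem 3.** Consider a strict edge junction of a solution of (5), and let $\nu:=\mu(\{0\})$.

(i) If $\nu=0$, the junction is chattering.

(ii) If it is obtuse and $\nu\ne0$, it is simultaneous.

(iii) If $r=2$ and $G_{12}(0)<0$, then $\nu\neq0$ and one constraint is inactive on some $(0,\delta)$. If moreover no component of $\kappa(0+)$ vanishes, the junction is not chattering.

**Proof** (i) Suppose that the set $J\neq\emptyset$ of inactive constraints is constant on $(0,\delta)$. There $M_{JJ}x_J^{(4)}=-\lambda_J$. Since $\nu=0$, $\lambda$ is continuous at $0$ and $x'''(0+)=0$. Hence

$$x_J(t)=-\tfrac1{24}t^4M_{JJ}(0)^{-1}\lambda_J(0)+o(t^4).$$

Its scalar product with $\lambda_J(0)>0$ is negative for small $t$, contradicting $x\ge0$.

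(ii) All components of $x'''(0+)=G(0)\nu$ are positive.

(iii) Suppose that $\nu=0$. Since $\lambda\cdot\kappa>0$ at $0$, we may assume that $\kappa_1(0)>0$. Near $0$ we have $x_1^{(4)}=G_{12}\mu_2-\kappa_1<0$ wherever $x_1>0$. By Lemma 2, $x_1$ is either zero or positive on some $(0,\delta)$. Taylor's formula excludes the second case. Then $x_2^{(4)}=(\det G/G_{11})(\mu_2-\lambda_2)$ near $0$, and the same argument gives $x_2=0$ near $0$, a contradiction.

So $x'''(0+)=G(0)\nu$ is nonzero, and it is nonnegative since $x\geq 0$. Say its second component is positive. On some $(0,\delta)$ we have $x_2>0$ and $x_1^{(4)}=G_{11}\mu_1-\kappa_1$. If $\kappa_1(0+)>0$, we conclude by Lemma 2. If $\kappa_1(0+)<0$, Taylor's formula gives $x_1>0$ for small $t>0$. □

### 2.4 Simultaneous entries are exceptional

**Theorem 4.** Let $\mathcal X$ be the set of $y^0$ for which (P) has a global solution that is a nondegenerate extremal of (P), and that starts with a free arc followed by an edge arc. Then $\mathcal X$ has Hausdorff dimension at most $n-r+1$. In particular it has measure zero.

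**Proof** a) Let $Y$ be the manifold, of dimension $n-2r$, of points where $(g,g^{(1)})$ vanishes and has a surjective derivative. We claim that $\xi\mapsto(y,p|_{T_yY})$ is a local diffeomorphism from $\Sigma$ to $T^*Y$.

The dimensions agree. A vector in the kernel of the derivative has $\delta y=0$ and $\delta p=\alpha^\top g'+\beta^\top g^{(1)}_y$. Then $H_{uu}\delta u=-(g_u^{(2)})^\top\beta$, so that $0=\delta\psi^2=G\beta$ and $\beta=0$. Next $0=\delta\psi^3=-G\alpha$. The claim follows.

b) Take such a solution $(\bar u,\bar y,\bar p)$ and a rational time $b$ in its edge arc. Since $g^{(2)}_u$ is onto, the equation $g^{(2)}(u,y)=g^{(2)}(\bar u_t,\bar y_t)$ has a local solution $u=U(t,y)$, smooth in $y$, with $U(t,\bar y_t)=\bar u_t$.

Use this feedback on $[b,T]$ from a point $y\in Y$ close to $\bar y_b$. The resulting trajectory satisfies $g(y_t)=g(\bar y_t)$, so it is feasible, and its cost $V(y)$ is smooth. Its linearization $z$ satisfies $g'(\bar y)z=0$, so $\bar pz$ is constant by (3). In a chart of $Y$ we obtain, for some integer $K$,

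$$V(y)\le\phi(\bar y_T)+\bar p_b(y-\bar y_b)+K|y-\bar y_b|^2\quad\text{if }|y-\bar y_b|<1/K.\tag{6}$$

c) Split the solutions into countably many classes, each with the same $b$, chart and $K$, and with $\bar y_b$ in a set of diameter less than $1/K$. For two solutions of a class, optimality allows us to bound the cost of each by (6) for the other. Adding the two inequalities gives $\Delta p_b\,\Delta y_b\le2K|\Delta y_b|^2$.

It follows, as in Minty [1962], that on each class $(y_b,p_b|_{TY})$ is a Lipschitz function of $(2K+1)y_b-p_b^\top\in\mathbb R^{n-2r}$. By a), the points $\xi_b$ lie in countably many Lipschitz images of subsets of $\mathbb R^{n-2r}$. Finally, backward integration gives $y^0$ as a smooth function of $\xi_b$, of the entry time, and of the atom $\nu\in\mathbb R^r$. □

By the dynamic programming principle, the theorem also applies from any later initial time, in particular on the last free arc before a simultaneous entry.

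## 3. PROBLEMS WITH CONSTANT COEFFICIENTS

### 3.1 Framework

From now on $r=2$. A *model solution* is a solution of (5) on a half-line $(-\infty,b)$, $b\le\infty$, with $G$ and $\lambda>0$ constant. Dividing $x_i$ by $\sqrt{G_{ii}}$, and multiplying $\mu_i$ and $\lambda_i$ by the same number, we may assume that $G$ is as in (1). We then have

$$\begin{cases}x^{(4)}=-\kappa&\text{on a free arc},\\ \mu_1=\kappa_1,\quad x_2^{(4)}=-(1-c^2)\lambda_2&\text{on a face arc of constraint 1,}\end{cases}\tag{7}$$

and symmetrically for constraint 2. Note that $\kappa>0$ when $c>0$. Model solutions are preserved by translations and by the dilations $D_\sigma x:=\sigma^4x(\cdot/\sigma)$.

The next estimate follows the weighted energy method of Bernis [1986]. We allow variable coefficients for later use.

**Lemma 5.** Let $x$ solve (5) on $(-\infty,b)$, with $G$ and $M$ bounded and Lipschitz, $\lambda_i\ge\underline\lambda>0$, and $|x'''|\,|M'|\le\underline\lambda/2$. Assume that $E(t):=\int_{-\infty}^t(|x''|^2+|x|)$ is finite. There is a constant $C$ such that $x=0$ on $(-\infty,t-CE(t)^{1/5}]$ whenever $CE(t)^{1/5}\le1$.

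**Proof** Let $h\le1$. Take a cutoff function $0\le\chi\le1$ with compact support in $(-\infty,t)$, equal to $1$ on $[-R,t-h]$, with $|\chi^{(k)}|\le Ch^{-k}$ for $k=1,2$. Testing $Mx^{(4)}+\lambda=\mu$ with $X:=\chi^4x$ gives

$$\int x''\cdot(MX''+M'X')+\int\lambda\cdot X=\int x'''\cdot M'X.$$

The right-hand side is at most $\frac12\int\lambda\cdot X$. By Young's inequality,

$$\int\chi^4(|x''|^2+|x|)\le Ch^{-2}\int\chi^2|x'|^2+Ch^{-4}\int_{-\infty}^t|x|^2.$$

An integration by parts gives $\int\chi^2|x'|^2\le2\int\chi^2|x||x''|+Ch^{-2}\int_{-\infty}^t|x|^2$. Using Young's inequality again and letting $R\to\infty$, we get $E(t-h)\le Ch^{-4}\int_{-\infty}^t|x|^2$.

On $(-\infty,t)$ we have $\sup|x|\le C(L^{-1}\|x\|_1+L^{3/2}\|x''\|_2)$ for every $L>0$. The choice $L=E(t)^{1/5}$ gives $\sup|x|\le CE(t)^{4/5}$, and so

$$E(t-h)\le C_0h^{-4}E(t)^{9/5}.\tag{8}$$

Take $h^4=32C_0E(t)^{4/5}$ and apply (8) successively with the steps $2^{-j}h$, $j\ge0$. By induction, after $j$ steps $E$ is at most $32^{-j}E(t)$. Hence $E(t-2h)=0$. □

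**Lemma 6.** Two model solutions on $(-\infty,b]$ that vanish near $-\infty$ and have the same value of $(x,x')$ at $b$ are equal.

**Proof** Integration by parts gives
$$\int\Delta x''\cdot M\Delta x''=\int(x-\tilde x)\cdot d(\mu-\tilde\mu)=-\int x\cdot d\tilde\mu-\int\tilde x\cdot d\mu\le0.\qquad\square$$

### 3.2 Exclusion of touch points

Let $c>0$. A *chattering solution* is a model solution on $(-\infty,b)$, $b>0$, that vanishes on $(-\infty,0]$ and on no larger half-line, with $\mu(\{0\})=0$. The next lemma is the key step.

**Lemma 7.** The contact set in $(0,b)$ of a chattering solution is a locally finite union of disjoint intervals, which accumulate at $0$. One constraint is active on each of them, and the two constraints alternate. On each interval, except possibly a last one, the inactive component of $x$ has a positive derivative at the left end and a negative derivative at the right end. In particular these intervals have positive length. If $b=\infty$, there is no last one.

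**Proof** a) By Lemma 6, applied with the zero solution, the two constraints are never active at the same positive time. On an open interval where one is inactive, the contact set of the other is an interval, by Lemma 2 and $\kappa>0$. This gives local finiteness and alternation. Accumulation at $0$ follows from Theorem 3(i). By (7), no arc in $(0,\infty)$ can be unbounded.

b) The energy

$$\mathcal E:=\tfrac12x''\cdot Mx''-x'''\cdot Mx'-\lambda\cdot x\tag{9}$$

satisfies $d\mathcal E=-x'\cdot d\mu=0$. Hence $\mathcal E=0$.

c) Consider a free arc between two contacts. After a translation, a dilation and possibly an exchange of indices, it is $(0,1)$, with $x_2(0)=x_1(1)=0$. With $e_k:=t^k(1-t)^{4-k}$ we can write

$$x_1=\alpha_0e_0+\alpha_1e_1+\alpha_2e_2,\qquad x_2=\beta_0e_4+\beta_1e_3+\beta_2e_2.$$

Here $\alpha_0=x_1(0)$ and $\beta_0=x_2(1)$ are positive, while $2\alpha_2=x_1''(1)$ and $2\beta_2=x_2''(0)$ are nonnegative. The coefficients of $t^4$ are negative, so

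$$\alpha_1>\alpha_0+\alpha_2,\qquad\beta_1>\beta_0+\beta_2.$$

For two quartics, $\langle A,B\rangle:=A''B''-A'''B'-A'B'''+A^{(4)}B+AB^{(4)}$ does not depend on $t$. Since $Mx^{(4)}=-\lambda$ on the arc, $2\mathcal E=\sum M_{ij}\langle x_i,x_j\rangle$. Evaluating at the end points, we find

$$0=2(1-c^2)\mathcal E=4\alpha_2^2+4\beta_2^2-2c\,(24\alpha_0\beta_0-6\alpha_1\beta_1+4\alpha_2\beta_2).$$

As $c>0$, it follows that

$$0\le24\alpha_0\beta_0-6\alpha_1\beta_1+4\alpha_2\beta_2<6\beta_0(4\alpha_0-\alpha_1)=-6\beta_0\,x_1'(0).$$

Thus $x_1'(0)<0$, and by symmetry $x_2'(1)>0$. It remains to apply this to the free arcs on both sides of a contact interval. □

### 3.3 The self-similar profile

**Theorem 8.** Let $x(0)>0$. Problem (1) has a unique solution, which vanishes after a finite time. If $c\le0$, it has finitely many arcs. If $c>0$, then up to a reversal and a translation of time it is a chattering solution, unless $3x(0)+Lx'(0)=L^4\kappa/24$ for some $L>0$.

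The exceptional data form a three-parameter family in $\mathbb R^4$.

**Proof** Existence and uniqueness follow from the direct method and strict convexity. Reverse time. Nonnegative variations show that $\mu:=Mx^{(4)}+\lambda$ is a nonnegative measure, and $\mu_i=0$ where $x_i>0$. So $x$ is a model solution on $(-\infty,0)$. By Lemma 5 it vanishes on a maximal half-line $(-\infty,-L]$.

Let $c>0$ and suppose that $\nu:=\mu(\{-L\})\neq0$. With $s=t+L$, we have $x=s^3G\nu/6-s^4\kappa/24$ up to the next zero of a component. Such a zero would be simple, which is impossible. So the formula holds up to $s=L$, and it gives the stated relation.

Let $c\le0$. Since $\lambda\cdot\kappa>0$, we may assume that $\kappa_1>0$. By Lemma 2 the zeros of $x_1$ form a half-line $(-\infty,e]$, and those of $x_2$ in $(-\infty,e)$ form an interval. On $(e,0)$ we have $x_2^{(4)}=\mu_2-\kappa_2$. If $\kappa_2\ge0$, Lemma 2 applies again. Otherwise $x_2''$ is strictly convex, and Rolle's theorem allows at most two contact points. □

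**Theorem 9.** Let $0<c<1$. There is a unique chattering solution $x^*$ on $\mathbb R$ having a face arc of constraint 1 that starts at time $1$. Every chattering solution on $\mathbb R$ is a dilation of $x^*$. There is $\rho\in(0,1)$ such that $D_\rho x^*=x^*$ and $(\rho,1)$ consists of four arcs:

$$\text{face 1},\quad\text{free},\quad\text{face 2},\quad\text{free}.\tag{10}$$

The active multiplier has a positive atom at both ends of each face arc. The ratio $\rho$ depends only on $c$ and $\lambda_1/\lambda_2$.

**Proof** a) Let $x$ be a chattering solution, with a face arc of constraint 1 starting at $s$. Redefine $x$ after $s$ by keeping $x_1=0$ and continuing the quartic $x_2$ up to its first zero $t^\sharp$. By (7) this zero exists, and we obtain a model solution on $(-\infty,t^\sharp]$. Lemma 6 excludes $x_2'(t^\sharp)=0$. The final data are therefore $x=0$ and $x'=(0,-\beta)$, with $\beta>0$. The dilation $D_\sigma$ multiplies $\beta$ by $\sigma^3$.

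Do the same for a second pair $(\tilde x,\tilde s)$. By Lemma 6 the two modified solutions agree after a dilation and a translation. The translation is zero, since both leave the edge at time $0$. Thus

$$\tilde x=D_{\tilde s/s}\,x\quad\text{on }(-\infty,\tilde s].\tag{11}$$

b) A chattering solution $x$ exists by Theorem 8. By Lemma 7, we may apply (11) to $\tilde x=x$ and two consecutive face arcs of constraint 1, starting at $\tilde s=\rho s<s$. Hence the restriction of $x$ to $(-\infty,s]$ extends to a $D_\rho$-invariant solution on $\mathbb R$. A dilation of it is $x^*$, and (10) follows from Lemma 7. Any chattering solution on $\mathbb R$ has face arcs at arbitrarily large times, so (11) shows that it is a dilation of $x^*$.

If the atom at an end $e$ of a face arc of constraint $i$ were zero, then $x_i=-\kappa_i(t-e)^4/24<0$ on the adjacent free arc. Finally, multiplying $\lambda$ by a constant multiplies $x^*$ by that constant. □

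*Remark 10.* If $\lambda_1=\lambda_2$, exchanging the components of $x^*$ amounts to a dilation by $\sigma=\rho^{-1/2}$. Let $(e,1)$ be the last free arc in (10). Comparing coefficients in (12) below gives, for some $\alpha,\beta$,

$$(\sigma^j+c)(1+j\beta)=e^j(1+c\sigma^j)(1+j\alpha),\qquad j=1,\dots,4.$$

For a wedge of $120^\circ$, that is $c=1/2$, a numerical solution is $\sigma\approx9.1$, $e\approx0.59$. Successive excursions then shrink by a factor $\sigma^4\approx7000$, so they are easily missed on a grid. These values are not used below.

### 3.4 The return map

A face arc of constraint 1 is described by the quartic $B=x_2$, whose leading coefficient is fixed by (7). Let $B^*$ correspond to the face arc of $x^*$ starting at $1$. By Lemma 7, $B^*$ has a critical point $t^*$ inside this arc. Since $\mathcal E=0$ and $B^*(t^*)>0$, this critical point is nondegenerate. The quartics close to $B^*$ thus have the coordinates $(t,\varepsilon,w)$, where $t$ is the critical point close to $t^*$ and

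$$\varepsilon:=B(t)^{1/4},\qquad w:=\big(B''(t)/\varepsilon^2,\ B'''(t)/\varepsilon\big).$$

Let $w^*$ be the value of $w$ at $B^*$.

**Lemma 11.** A quartic $B$ close to $B^*$ determines the four preceding junction times and atoms, as the regular solution of the junction equations close to those of $x^*$. The map $\mathcal R$ that sends $B$ to the quartic of the preceding face arc of constraint 1 has the form

$$(t,\varepsilon,w)\mapsto\big(t+\varepsilon a(w),\ \varepsilon\varrho(w),\ W(w)\big).$$

We have $\varrho(w^*)=\rho$ and $W(w^*)=w^*$, and the eigenvalues of $DW(w^*)$ are $\rho^{-4}$ and $\rho^{-5}$.

**Proof** a) On the preceding free arc $(e,s)$, the components $x_1$ and $x_2$ are quartics with prescribed leading coefficients, with zeros of order exactly three at $s$ and $e$ respectively. Each is parameterized by its junction time and its atom. The corresponding tangent spaces are

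$$T_1=\operatorname{span}\{(t-s)^2,(t-s)^3\},\qquad T_2=\operatorname{span}\{(t-e)^2,(t-e)^3\}.$$

The fourth derivative of $x_2-cx_1$ is $(1-c^2)(\mu_2-\lambda_2)$, so this function is a single polynomial across $s$. Likewise $x_1-cx_2$ is a single polynomial across $e$. If $A$ denotes $x_1$ on the face arc ending at $e$, the junction equations are therefore

$$B=x_2-cx_1,\qquad A=x_1-cx_2.\tag{12}$$

The spaces $T_1$ and $T_2$ are complementary in the space of polynomials of degree at most three. So the first equation has an invertible Jacobian with respect to $(x_1,x_2)$. The derivative of $B\mapsto A$ is the multiplication by $-1/c$ on $T_1$ and by $-c$ on $T_2$. Its determinant is $1$. The same holds for the next step, and hence for $\mathcal R$.

b) The map $D_{1/\rho}\mathcal R$ fixes $B^*$, and its derivative has determinant $\rho^{-(4+3+2+1)}=\rho^{-10}$. Since $\mathcal R$ commutes with dilations and translations, it has the stated form, and these two symmetries give the eigenvalues $1$ and $\rho^{-1}$. Their eigenvectors span the plane $dw=0$.

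The energy (9), as a function of $B$, has a nonzero differential. It is preserved by $\mathcal R$ and multiplied by $\rho^{-4}$ under $D_{1/\rho}$. So $\rho^{-4}$ is a third eigenvalue, and the determinant shows that the last one is $\rho^{-5}$. □

## 4. NONLINEAR PROBLEMS

### 4.1 The junction law

Consider a strict obtuse junction of a nondegenerate extremal, written as an exit at time $0$. Assume that it is not simultaneous, so that $\mu(\{0\})=0$ by Theorem 3. Let $x^*$ and $\rho$ be the profile and the ratio associated with $G(0)$ and $\lambda(0)$. Thus $\rho$ depends only on the values at $0$ of

$$\frac{G_{12}}{\sqrt{G_{11}G_{22}}}\qquad\text{and}\qquad\frac{\lambda_1\sqrt{G_{11}}}{\lambda_2\sqrt{G_{22}}}.$$

**Theorem 12.** On some interval $(0,\delta)$, the extremal repeats the pattern (10) infinitely often, without touch points. If $s_j\downarrow0$ are the initial times of the face arcs of constraint 1, then $s_{j+1}/s_j\to\rho$, and $D_{1/s_j}x\to x^*$ in $C^2$ on compact sets. The rescaled junction times and atoms converge, and the convergence is $C^3$ on compact subsets of the arcs.

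**Proof** a) *Upper bound.* Choose $\delta$ so that, on $(0,\delta)$, the entries of $G$ have a positive lower bound and $0<\sup\kappa_i\le\frac{16}{15}\inf\kappa_i$. Then $m_i:=(G\mu)_i$ dominates a positive multiple of $\mu_1+\mu_2$. If constraint $i$ is active at $t\in(0,\delta)$, then $x_i(t)=x_i'(t)=0$, and Taylor's formula gives

$$\int_{(0,t)}(t-s)^l\,dm_i(s)=\int_0^t(t-s)^l\kappa_i(s)\,ds,\qquad l=2,3.\tag{13}$$

In particular $|\mu|([0,t/2])\le Ct$.

The quotient of the right-hand sides for $l=3$ and $l=2$ is at most $\frac{16}{15}\cdot\frac34t=\frac45t$. If there were no contact in $[t/5,t)$, the quotient of the left-hand sides would exceed $\frac45t$. So every contact time $t$ is preceded by another one in $[t/5,t)$.

Contact times exist by Theorem 3(i). For small $s$, the first one in $[2s,\delta)$ is therefore less than $10s$. We conclude that $|\mu|([0,s])\le Cs$, and hence $|x^{(k)}(s)|\le Cs^{4-k}$ for $k\le3$.

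b) *Lower bound.* Extend $x$ by zero, and $G,\lambda$ by constants, to negative times. Lemma 5 applies on $(-\infty,\delta)$ for small $\delta$. Since $x$ does not vanish identically near $0$, it gives $E(t)\ge(t/C)^5$ for small $t>0$.

c) *Rescaling.* Let $t_n\downarrow0$. By a), along a subsequence, $x^n:=D_{1/t_n}x$ converges in $C^2$ on compact sets, and the rescaled multipliers converge weakly. The limit is a model solution on $\mathbb R$, with no atom at $0$. By b) it is a chattering solution. By Theorem 9 it is a dilation of $x^*$.

On a compact subset of $(0,\infty)$, the contact set of $x_i^n$ lies in a shrinking neighborhood of the face arcs of constraint $i$ of the limit. Near the closure of such an arc, the other component of $x^n$ is positive, so this contact set is an interval by Lemma 2. The limit multiplier has a positive density on the whole arc, so this interval converges to the closure of the arc.

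Thus $x^n$ has the same succession of arcs as the limit, and the junction times converge. The densities and the fourth derivatives are uniformly bounded on the arcs. This gives the convergence of the atoms, and the $C^3$ convergence.

As the sequence $t_n$ was arbitrary, the pattern holds on some $(0,\delta)$. For $t_n=s_n$ the only possible limit is $x^*$, and the other statements follow. □

### 4.2 Parameterization of a chattering junction

We keep the same junction, but now denote its time by $\bar\tau$. Its phase point belongs to $\Sigma$. By Lemma 1(ii) there are local coordinates $(\psi^0,\dots,\psi^3,\zeta)$ on $\mathcal M$, with $\zeta\in\mathbb R^{2n-8}$. We set $\theta:=(\zeta,t)$, and write $\bar\theta$ for its value at the junction.

On the section $\Pi:=\{\xi\in\Sigma_{\{1\}};\ \psi^1_2=0,\ \psi_2^0>0\}\times\mathbb R$ we use the coordinates $(\theta,\varepsilon,w)$, where

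$$\varepsilon:=(\psi^0_2)^{1/4},\qquad w:=(\psi_2^2/\varepsilon^2,\ \psi_2^3/\varepsilon).$$

We blow up the return map to $\Pi$, in the manner of Zelikin and Borisov [1994]. Put $\psi^k=\varepsilon^{4-k}\Psi^k$, and measure durations and atoms in the unit $\varepsilon$. In the variables $(\Psi,\theta)$, the fields $\varepsilon F_0$ and $\varepsilon F_i$ are smooth in $\varepsilon$ near $0$. At $\varepsilon=0$ they leave $\theta$ fixed and describe the model with coefficients frozen at $\zeta$.

From a point of $\Pi$, follow the face arc backward, undo an atom of $\mu_1$, and follow the free flow backward until $\Psi_2^0=\Psi_2^1=\Psi_2^2=0$. These are three equations for two durations and one atom. Then undo the atom of $\mu_2$ that brings $\Psi_2^3$ to zero. Repeat with the indices exchanged, and follow face 1 back to $\Pi$.

At $\varepsilon=0$ all these equations are regular, by Lemma 11 and the nondegeneracy of $t^*$. The implicit function theorem thus defines, near $(\bar\theta,0,w^*)$, a smooth return map

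$$\theta_{j+1}=\theta_j+\varepsilon_ja(\theta_j,\varepsilon_j,w_j),\quad \varepsilon_{j+1}=\varepsilon_j\varrho(\theta_j,\varepsilon_j,w_j),\quad w_{j+1}=W(\theta_j,\varepsilon_j,w_j).\tag{14}$$

By Lemma 11, $W(\theta,0,\cdot)$ has a fixed point that depends smoothly on $\theta$. We take it as the origin for $w$, so that $W(\theta,0,0)=0$. Fix $\gamma\in(\rho,1)$, and let $\ell_\gamma$ be the space of sequences with finite norm $\sup_{j\ge0}\gamma^{-j}|Z_j|$.

**Theorem 13.** For $\theta=(\zeta,\tau)$ close to $\bar\theta$ and $\varepsilon$ small, (14) has a unique orbit such that $\varepsilon_0=\varepsilon$ and $Z_j:=(\theta_j-\theta,\varepsilon_j,w_j)$ is small in $\ell_\gamma$. The map $(\theta,\varepsilon)\mapsto Z\in\ell_\gamma$ is smooth and vanishes for $\varepsilon=0$.

For $\varepsilon>0$ this orbit defines an extremal that leaves the edge at the point $\zeta$ and the time $\tau$, with a chattering junction. Every sufficiently short tail of the given extremal belongs to this family.

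**Proof** a) Write (14) as an equation for $Z$. It is satisfied by $Z=0$ for every $\theta$. Its right-hand side is therefore of the form $\mathcal A(\theta,Z_j)Z_j$, with $\mathcal A$ smooth, and defines a smooth map on $\ell_\gamma$.

The linearization at $(\bar\theta,0)$, with $\varepsilon_0$ prescribed, is triangular. The equation for $\varepsilon_j$ is solved forward, since $\rho<\gamma$. The equations for $w_j$ and $\theta_j-\theta$ are solved backward from infinity, since their eigenvalues $\rho^{-4}$, $\rho^{-5}$ and $1$ exceed $\gamma$. The implicit function theorem gives the first assertions.

b) For $\varepsilon>0$, each rescaled cycle is close to a cycle of $x^*$, in $C^3$ on every arc. For $x^*$, the atoms and the active densities are positive. The inactive components are positive too, apart from zeros of order exactly three at junctions. So all inequalities in (5) persist.

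The duration of cycle $j$, its mass, and the variation of $\xi$ on it are $O(\varepsilon_j)$. The cycles therefore join into an extremal that tends to $\zeta\in\Sigma$ as $t\downarrow\tau$. We continue it to the left by the edge arc.

c) By Theorem 12, the given extremal crosses $\Pi$ at points $(\theta_j,\varepsilon_j,w_j)\to(\bar\theta,0,0)$, and its rescaled durations and atoms converge to those of $x^*$. For large $j$ these points thus form an orbit of (14). Hence $\varepsilon_{j+1}\le\gamma\varepsilon_j$ and $|\theta_j-\bar\theta|\le C\varepsilon_j$.

In a norm for which $DW(w^*)^{-1}$ is a contraction, we have $|w_j|\le q|w_{j+1}|+C\varepsilon_j$ with $q<1$. It follows that $|w_j|\le C'\varepsilon_j$. The tail starting at index $J$ has therefore norm $O(\varepsilon_J)$ in $\ell_\gamma$, and uniqueness applies. □

## 5. SHOOTING THROUGH THE CHATTERING

### 5.1 Framework and shooting function

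Let $(\bar u,\bar y,\bar p,\bar\mu)$ be a nondegenerate extremal of (P), with $r=2$, such that:

**(S1)** Both constraints are inactive at times $0$ and $T$. The densities of the active constraints are positive on the closure of each arc.

**(S2)** There are finitely many edge arcs, and their junctions are obtuse and chattering. Outside any neighborhood of these junctions there are finitely many junction times.

**(S3)** Every other junction time is *simple*: exactly one constraint $i$ is active, $\bar\mu_i$ has a positive atom, and this time either separates a free arc from a face arc, or is a touch point with $x_i''>0$.

Choose nodes $0=b_0<\dots<b_K=T$, the interior ones lying inside arcs. Each piece $[b_{k-1},b_k]$ is to contain either one simple junction, or one edge junction together with a sufficiently short tail. In the second case, one node lies on the edge arc and the other is the first section time $\bar t_0$ of the tail. The neighboring extremals on a piece are parameterized as follows.

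| Piece | Parameters | Number |
|---|---|---|
| touch point | point of $\{\psi_i^0=\psi_i^1=0\}$, time, atom | $2n$ |
| junction of a free arc and a face arc | point of $\Sigma_{\{i\}}$, time, atom | $2n-2$ |
| chattering junction | $\zeta$, $\tau$, $\varepsilon$ (Theorem 13) | $2n-6$ |

By (S1)–(S3) and Theorem 13, all nearby parameter values give extremals, with the inequalities satisfied. Collect the parameters in a vector $\omega$, and define the *shooting function*

$$\mathcal S(\omega):=\Big(y_0-y^0;\ \ [\xi(b_k)],\ 0<k<K;\ \ p_T-\phi'(y_T)\Big).\tag{15}$$

The jump at $b_k$ is read in a chart of the relevant manifold $\Sigma_I$.

The function $\mathcal S$ is smooth and vanishes at the reference value $\bar\omega$. The number of parameters of each piece is the mean of the dimensions of the manifolds $\Sigma_I$ at its two nodes. Hence there are as many equations as unknowns.

### 5.2 Second-order conditions

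For $v\in L^2(0,T,\mathbb R^m)$, let $z=z[v]$ solve $\dot z=Df(\bar u,\bar y)(v,z)$, $z_0=0$. The Hessian of the Lagrangian is

$$Q(v):=\int_0^T\bar p\,D^2f(\bar u,\bar y)(v,z)^2dt+\phi''(\bar y_T)(z_T)^2+\sum_i\int_0^Tg_i''(\bar y)(z)^2d\bar\mu_i.$$

Our second-order condition is the usual one, with no additional term for the chattering:

$$Q(v)>0\ \text{ for all }v\ne0\text{ such that }g_i'(\bar y)z[v]=0\text{ on }\operatorname{supp}\bar\mu_i,\ i=1,2.\tag{16}$$

To avoid linearizing through infinitely many junctions, we compare extremals directly. Given finitely many nodes, possibly only $0$ and $T$, a *broken extremal* is an extremal on each piece, with no atoms at interior nodes. Its *defect* $d$ collects $y_0-y^0$, the jumps of $(y,p)$ at the interior nodes, and $p_T-\phi'(y_T)$.

We say that broken extremals converge to the reference one if $u\to\bar u$ uniformly, $\mu\to\bar\mu$ weakly-$*$, and $d\to0$. Then $y$ and the alternative costate $p^1$ converge uniformly, by Gronwall's lemma. Hence $p$ converges boundedly almost everywhere, and $H_{uu}=p^1f_{uu}$ converges uniformly.

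**Lemma 14.** Let (16) hold. Any two broken extremals close enough to the reference one satisfy

$$\|\Delta u\|_2^2\le C|\Delta d|\Big(|\Delta d|+\max_k|\Delta p(b_k\pm)|\Big),\tag{17}$$

where $\Delta$ denotes their difference.

**Proof** Otherwise there is a sequence of pairs, converging to the reference extremal, such that $\sigma:=\|\Delta u\|_2>0$ and the product on the right of (17) is $o(\sigma^2)$. Then $\Delta d=o(\sigma)$ and $\|\Delta y\|_\infty=O(\sigma)$. We mark the second member of each pair with a tilde, and integrate $d(\Delta p\,\Delta y)$ over the pieces.

Since $H_u=0$ for both extremals, the terms without measures are

$$\Delta p\,\Delta f-\Delta(p\,Df)(\Delta u,\Delta y)=-\tfrac12(p+\tilde p)D^2f(\bar u,\bar y)(\Delta u,\Delta y)^2+o(|\Delta u|^2+|\Delta y|^2).$$

On the support of $\mu_i$ we have $x_i=0\le\tilde x_i$, so that

$$g_i'(y)\Delta y=|\Delta x_i|+\tfrac12g_i''(\bar y)(\Delta y)^2+o(\sigma^2).$$

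On the support of $\tilde\mu_i$, the same expansion holds for $-g_i'(\tilde y)\Delta y$. The terms at the nodes add up to $\phi''(\bar y_T)(\Delta y_T)^2+o(\sigma^2)$. Consequently

$$\widehat Q(\Delta u,\Delta y)+\sum_i\int_0^T|\Delta x_i|\,d(\mu_i+\tilde\mu_i)=o(\sigma^2),\tag{18}$$

where $\widehat Q$ is the expression defining $Q$, with $(\bar p,\bar\mu)$ replaced by the mean of $(p,\mu)$ and $(\tilde p,\tilde\mu)$.

Along a subsequence, $\Delta u/\sigma$ converges weakly to some $v$, and $\Delta y/\sigma\to z[v]$ uniformly. The integrals in (18) are nonnegative and $O(\sigma^2)$. Dividing them by $\sigma$ shows that $g_i'(\bar y)z[v]=0$ on $\operatorname{supp}\bar\mu_i$. Dividing (18) by $\sigma^2$, weak lower semicontinuity gives $Q(v)\le0$. So $v=0$ by (16). But then

$$\sigma^{-2}\widehat Q(\Delta u,\Delta y)=\int_0^T H_{uu}(\Delta u/\sigma)^2dt+o(1)$$

has a positive lower bound, which contradicts (18). □

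### 5.3 Regularity of the zero of the shooting function

**Theorem 15.** Let (S1)–(S3) and (16) hold.

(i) The Jacobian $D\mathcal S(\bar\omega)$ is invertible. Hence Newton's method for $\mathcal S$ converges locally quadratically.

(ii) For every initial state close to $y^0$, the problem has exactly one extremal trajectory close to the reference one, in the sense of Section 5.2. It is a local solution for the $L^\infty$ norm, and it has the same succession of arcs. All its junction times, including the chattering ones, are smooth functions of the initial state.

Since parameters can be treated as constant states, (ii) also covers smooth finite-parameter perturbations of $f$, $g$ and $\phi$ that preserve (2).

**Proof** (i) Let $\delta\omega$ be in the kernel, and consider the broken extremals with parameters $\bar\omega+s\,\delta\omega$. They converge to the reference one as $s\to0$, since each cycle depends continuously on $s$ and the cycles beyond the $j$th contribute $O(\gamma^j)$.

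Their defect is $O(s^2)$, and $\Delta p(b_k\pm)=O(s)$. By Lemma 14, $\|\Delta u\|_2=O(|s|^{3/2})$, and so $\|\Delta y\|_\infty=o(s)$. Let $\delta$ denote the derivative at $s=0$. Inside each arc we have $\delta y=0$. Differentiating $\delta x=0$ in time, we get

$$\delta\psi^k(\xi_t)=0,\qquad k=0,\dots,3.\tag{19}$$

The final condition gives $\delta\xi_T=0$. By the matching conditions, it suffices to show that if $\delta\xi=0$ at the right node of a piece, then all parameters of that piece have zero variation.

Consider first a simple junction, with time $\tau$ and atom $\nu$. The continuity of $x_i''$ gives $[\delta x_i'']+G_{ii}\nu\,\delta\tau=0$, so $\delta\tau=0$ by (19). Then $\delta\xi(\tau+)=0$ and $\delta\xi(\tau-)=-\delta\nu\,F_i$. By (19) with $k=3$, $\delta\nu=0$. The claim follows for this piece.

Consider next a chattering junction. The section times $t_j$ are simple zeros of $\psi^1_2(\xi_t)$. So (19) gives $\delta t_j=0$ for all $j$, and then $\delta\varepsilon=0$. Since $\delta Z\in\ell_\gamma$, we have $\delta\tau=\lim\delta t_j=0$. For an entry, the right node lies on the edge arc, and $\delta\zeta=0$ follows. For an exit, we obtain $\delta\zeta_0=0$. Since $Z=0$ for $\varepsilon=0$, we have $\partial\zeta_0/\partial\zeta=I+O(\varepsilon)$, which is invertible for a short tail. Again $\delta\zeta=0$.

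(ii) Existence, structure and smoothness follow from (i), the implicit function theorem and Theorem 13. Uniqueness follows from Lemma 14, with no interior node and $\Delta d=0$.

Condition (16) also holds at the perturbed extremals. Otherwise, the last paragraph of the proof of Lemma 14 would apply to a sequence of unit directions violating it.

Finally, (16) implies local optimality. Indeed, for a feasible $u$ uniformly close to $\bar u$, the expansion of the Lagrangian gives

$$\phi(y_T)-\phi(\bar y_T)=\tfrac12Q(u-\bar u)+\sum_i\int_0^T x_i\,d\bar\mu_i+o(\|u-\bar u\|_2^2).$$

If this were nonpositive along a sequence $u\to\bar u$, $u\neq\bar u$, the same paragraph would give a contradiction. □

*Remark 16.* The hypotheses are satisfied, for instance, by the dynamics and running cost of (1) with $c>0$. Join a reversed profile, an edge arc and a profile. Cut the result inside two free arcs, and choose a linear final cost that matches the costate. Then $Q(v)=\int v\cdot Mv$. By Theorem 15, the solution chatters for all small perturbations of the kind described above.

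### 5.4 Computing with finitely many arcs

The evaluation of $\mathcal S$ involves an infinite orbit. Let $\mathcal S_N$ be obtained by keeping $N$ cycles of (14) at each chattering junction, with the closing conditions $\theta_N=\theta$ and $w_N=0$. Only $O(N)$ arcs have then to be integrated.

**Corollary 17.** Under the hypotheses of Theorem 15, and for sufficiently short tails, there is $q<1$ such that, for large $N$, $\mathcal S_N$ has a zero at distance $O(q^N)$ from $\bar\omega$, at which its Jacobian is invertible.

**Proof** On sequences of length $N+1$, with the norm of $\ell_\gamma$, prescribe $\varepsilon_0$ and $h:=\gamma^{-N}(\theta_N-\theta,w_N)$. The recursions in the proof of Theorem 13 invert the linearization with a bound independent of $N$. So the solution is a smooth function of $(\theta,\varepsilon,h)$, on a neighborhood and with $C^2$ bounds independent of $N$.

The truncated orbit corresponds to $h=0$. Apply Theorem 13 with a second weight $\gamma_1\in(\rho,\gamma)$, and set $q:=\gamma_1/\gamma$. The exact orbit then corresponds to a function $h(\theta,\varepsilon)$ that is $O(q^N)$ in $C^1$. Hence $\mathcal S_N-\mathcal S=O(q^N)$ in $C^1$ near $\bar\omega$, and we conclude by Theorem 15(i). □

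### 5.5 References for chattering and junctions

The obstruction to regular junctions for a constraint of odd order greater than one goes back to Jacobson et al. [1971]. Robbins [1980] gave the third-order example with infinitely many touch points; see also Dikusar and Milyutin [1989]. Borisov et al. [2012] construct Lagrangian manifolds of extremals with countably many tangencies to one constraint. Wang et al. [2024] and Karamzin et al. [2026] study repeated contacts for time-optimal chains of integrators. In the present setting it is the angle between two second-order constraints that produces the chattering, and the contacts that accumulate are arcs.

For singular arcs, the stability of Fuller's phenomenon is due to Kupka [1990] and Zelikin and Borisov [1994]. Section 4.2 adapts the blow-up method of the latter. Formally, when the wedge in (1) becomes flat, one obtains a functional of the type $\int(w''^2+|w|)$, which is related to the problem of Berkovitz and Pollard [1967]. We have not used this limit.

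Lemma 1 is a form of the regularity and junction analysis of Bonnans and Hermant [2009]. For finitely many junctions, that paper characterizes the well-posedness of shooting by a no-gap condition. Condition (16) omits their favorable curvature term at touch points, so it is stronger than necessary when touch points are present. The recent multiple-arc method of Trélat and Mortari [2026] also starts from a finite list of arcs.

## 6. BEYOND TWO CONSTRAINTS

Theorem 3(i)–(ii) and Theorem 4 hold for any number of constraints. The description of the chattering uses $r=2$ in an essential way: the free state on a face is then two-dimensional, and translations and dilations account for both dimensions. With three constraints, an arc on which two of them are active may itself be reached by chattering, and we do not know the resulting structure.

Even for two constraints, we have not treated right angles, junctions that are not strict, or the changes of structure near a simultaneous junction. The last question would have to be settled in order to extend the homotopy method of Hermant [2010] to several constraints.
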